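\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{Universal approximation with $2d+1$ outer neurons:\\[2pt]
a short proof without KART}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Ismailov proved that, for one smooth activation function,
two-hidden-layer networks with fixed weights and $2d+1$ neurons in the second
hidden layer are dense in $C([0,1]^{d})$. His proof rests on the
Kolmogorov-Arnold Representation Theorem (KART). We give a short,
self-contained proof that neither uses nor reproves KART. A single
perturbation shows that the distance $\rho$ from a continuous function to the
relevant superpositions satisfies $\rho\leq\frac{2d}{2d+1}\rho$, so $\rho=0$.
No universal inner functions, Baire category argument or series of outer
functions is needed.

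\bigskip

\begin{center}
{\large \textbf{Introduction}}
\end{center}

A neural network of fixed size can be a universal approximator if its
activation function is chosen suitably. This was discovered by Maiorov and
Pinkus \cite{Mai}, and smaller networks were found by Guliyev and Ismailov
\cite{GI}. The main theorem of Ismailov's note \cite[Theorem 6]{Is} brings the
second hidden layer down to $2d+1$ neurons, where $d$ is the number of inputs.
We restate it as Theorem 3 below.

All three proofs begin by quoting KART \cite{Kol}. In the form due to Lorentz
\cite{Lor} and Sprecher \cite{Sp}, it writes every $f\in C([0,1]^{d})$ as
\begin{equation}
S(g,h)(\mathbf{x})=\sum_{p=1}^{2d+1}g\left(\sum_{q=1}^{d}\lambda_{q}
h_{p}(x_{q})\right), \label{S}
\end{equation}
with continuous $g$ and $h_{p}$, of which only $g$ depends on $f$. Nearly all
the work lies in this quotation. The simplest proof of KART known to us is
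that of Hedberg \cite{Hed} and Kahane \cite{Kah}. It uses staircase functions
to reduce an error by a constant factor, Baire's theorem to find inner
functions that do so for all $f$ at once, and a series to remove the error.

Why should one want the same inner functions for all $f$, if only one $f$ is to
be approximated? The reason is that each correction leaves a new residual.
If that residual is treated with new inner functions, it costs $2d+1$ new
terms. Our observation is that this cost can be avoided: the new inner
functions may be taken so close to the old ones that they can \emph{replace}
them in the approximation already obtained. The correction is then absorbed
into $g$. Consequently, one correction of a nearly best approximation is
enough to prove density.

\medskip

\noindent\textbf{Our contributions.} This note provides:
\begin{itemize}
\item A one-step proof that the superpositions (\ref{S}) are dense
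(Theorem 1).
\item A complete proof of \cite[Theorem 6]{Is}, with all weights independent
of the target function and the accuracy (Theorem 3). The deepest result it
quotes is the Weierstrass approximation theorem in one variable.
\end{itemize}
The staircase construction is classical, and so is the idea behind the
activation function. Both are proved here in full and credited in Remark 4.
What we contribute is the argument that makes the rest of the proof of KART
unnecessary.

\bigskip

\begin{center}
{\large \textbf{Remark 1: Density of superpositions}}
\end{center}

Put $\mathbb{I}=[0,1]$ and $m=2d+1$, and let $\Vert\cdot\Vert$ be the uniform
norm. Fix real numbers $\lambda_{1},\ldots,\lambda_{d}$ that are linearly
independent over $\mathbb{Q}$. By unique factorization, the logarithms of the
first $d$ primes will do.

Formula (\ref{S}) defines $S(g,h)\in C(\mathbb{I}^{d})$ for all
$g\in C(\mathbb{R})$ and $h=(h_{1},\ldots,h_{m})\in C(\mathbb{I})^{m}$. It is
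linear in $g$. For fixed $g$ it depends continuously on $h$, because $g$ is
uniformly continuous on bounded intervals.

\bigskip

\textbf{Theorem 1.} \textit{For every $f\in C(\mathbb{I}^{d})$, the number
$\rho=\inf_{g,h}\Vert f-S(g,h)\Vert$ is zero.}

\bigskip

\textbf{Proof.} Take any $g$, $h$ and $\eta>0$, and put $r=f-S(g,h)$.

\smallskip

\emph{We first move $h$ slightly.} For a large integer $n$ and
$k=1,\ldots,n$, give the open interval $(\frac{k-1}{n},\frac{k}{n})$ the color
$p\in\{1,\ldots,m\}$ with $p\equiv k\pmod{m}$. Deleting the intervals of color
$p$ from $\mathbb{I}$ leaves finitely many disjoint closed intervals (possibly
points) of length less than $m/n$. Call them $p$-blocks.

Let $\tilde{h}_{p}\in C(\mathbb{I})$ be linear on the intervals of color $p$
and equal, on each $p$-block $J$, to a rational constant within $1/n$ of
$h_{p}(\min J)$. Choose different constants for different pairs $(p,J)$. Each
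value $\tilde{h}_{p}(t)$ is a convex combination of the constants of
$p$-blocks $J$ with $|t-\min J|\leq m/n$. Hence $\tilde{h}_{p}\rightarrow h_{p}$
uniformly as $n\rightarrow\infty$, and we can fix $n$ so that
\begin{equation}
\Vert S(g,h)-S(g,\tilde{h})\Vert\leq\eta \label{move}
\end{equation}
and $r$ varies by at most $\eta$ on every box in $\mathbb{I}^{d}$ with sides
at most $m/n$.

\smallskip

\emph{We now correct $g$.} Call a product of $d$ $p$-blocks a $p$-box. On a
$p$-box $Q$, the function
$A_{p}(\mathbf{x})=\sum_{q}\lambda_{q}\tilde{h}_{p}(x_{q})$ has a constant
value $a_{p,Q}$. By the independence of the $\lambda_{q}$, this value
determines the $d$ rational numbers $\tilde{h}_{p}(x_{q})$, which in turn
determine $p$ and $Q$. Thus the numbers $a_{p,Q}$ are distinct. Pick a point
$\mathbf{y}_{Q}$ in each $Q$. Piecewise linear interpolation, constant beyond
the extreme nodes, gives $u\in C(\mathbb{R})$ with
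$u(a_{p,Q})=r(\mathbf{y}_{Q})$ and $|u|\leq\Vert r\Vert$. Therefore
\begin{equation}
|r(\mathbf{x})-u(A_{p}(\mathbf{x}))|\leq
\begin{cases}
\eta & \text{if $\mathbf{x}$ lies in a $p$-box,}\\
2\Vert r\Vert & \text{otherwise.}
\end{cases} \label{cases}
\end{equation}
For a given $\mathbf{x}$, the second case occurs for at most $d$ values of $p$,
since each of the $d$ coordinates lies in at most one colored interval.
Applying (\ref{move}) and (\ref{cases}) to the identity
\begin{equation*}
f-S\left(g+\frac{u}{m},\tilde{h}\right)
=S(g,h)-S(g,\tilde{h})+\frac{1}{m}\sum_{p=1}^{m}(r-u\circ A_{p}),
\end{equation*}
we get
\begin{equation*}
\rho\leq 2\eta+\frac{2d}{2d+1}\Vert f-S(g,h)\Vert.
\end{equation*}
Since $\eta$, $g$ and $h$ were arbitrary, $\rho\leq\frac{2d}{2d+1}\rho$. As
$0\leq\rho\leq\Vert f\Vert$, this forces $\rho=0$. \hfill$\square$

\bigskip

\begin{center}
{\large \textbf{Remark 2: One hidden neuron}}
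\end{center}

To turn a superposition into a network, we need a smooth function whose
translates approximate all continuous functions of one variable. The following
is a variant of \cite[Theorem 4]{Is}.

\bigskip

\textbf{Theorem 2.} \textit{There is $\sigma\in C^{\infty}(\mathbb{R})$ whose
translates $\sigma(\cdot-\theta)$, $\theta\in\mathbb{R}$, are dense in $C[a,b]$
for every interval $[a,b]$.}

\bigskip

\textbf{Proof.} List the polynomials with rational coefficients as
$P_{1},P_{2},\ldots$. Take $\chi\in C^{\infty}(\mathbb{R})$ equal to $1$ on
$[-1,1]$ and to $0$ outside $(-2,2)$, and set
\begin{equation*}
\sigma(t)=\sum_{k=1}^{\infty}\chi\left(\frac{t-2k^{2}}{k}\right)P_{k}(t-2k^{2}).
\end{equation*}
The $k$-th term vanishes outside $(2k(k-1),2k(k+1))$. These intervals are
disjoint and tend to infinity, so $\sigma$ is smooth and
$\sigma(t+2k^{2})=P_{k}(t)$ for $|t|\leq k$. By the Weierstrass theorem, every
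open ball in $C[a,b]$ contains infinitely many of the $P_{k}$, and hence one
with $[a,b]\subset[-k,k]$. \hfill$\square$

\bigskip

\begin{center}
{\large \textbf{Remark 3: Two hidden layers}}
\end{center}

We can now prove the main theorem. Let $\mathbf{w}^{1},\ldots,\mathbf{w}^{d}$
be the standard basis of $\mathbb{R}^{d}$, so that
$\mathbf{w}^{q}\cdot\mathbf{x}=x_{q}$.

\bigskip

\textbf{Theorem 3.} \cite[Theorem 6]{Is} \textit{There is a single function
$\sigma\in C^{\infty}(\mathbb{R})$ such that, whenever $d\geq2$,
$f\in C(\mathbb{I}^{d})$ and $\varepsilon>0$, one can find real numbers
$\lambda_{q}$, $\theta_{p}$ and $\zeta$ with}
\begin{equation}
\max_{\mathbf{x}\in\mathbb{I}^{d}}\left\vert f(\mathbf{x})-\sum_{p=1}^{2d+1}
\sigma\left(\sum_{q=1}^{d}\lambda_{q}\sigma(\mathbf{w}^{q}\cdot\mathbf{x}
-\theta_{p})-\zeta\right)\right\vert<\varepsilon. \label{main}
\end{equation}

\bigskip

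\textbf{Proof.} Take $\sigma$ from Theorem 2 and $\lambda_{q}$ as in Remark 1.
By Theorem 1, there are $g$ and $h$ with $\Vert f-S(g,h)\Vert<\varepsilon$.
The arguments of $g$ in $S(g,h)$ lie in a compact interval. So the strict
inequality survives when $g$ is replaced by a translate $\sigma(\cdot-\zeta)$
close enough to $g$ on that interval. Fix this $\zeta$. By continuity in $h$,
the inequality also survives when each $h_{p}$ is replaced by a translate
$\sigma(\cdot-\theta_{p})$ close enough to $h_{p}$ on $\mathbb{I}$. This is
(\ref{main}). \hfill$\square$

\bigskip

Note that only the thresholds $\theta_{p}$ and $\zeta$ depend on $f$ and
$\varepsilon$. The $\lambda_{q}$ may be any rationally independent numbers
given in advance. In particular, they may be positive with sum $1$, as they
are in the proof in \cite{Is}.

Note also that $\mathbb{I}^{d}$ may be replaced by any compact set
$K\subset\mathbb{R}^{d}$, with the same $\sigma$ and the same weights. Indeed,
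Tietze's theorem extends $f\in C(K)$ continuously to a cube $[a,b]^{d}$.
Theorem 1 passes to this cube by an affine change of variable in the $h_{p}$,
and the proof of Theorem 3 applies as it stands.

\bigskip

\begin{center}
{\large \textbf{Remark 4: What is borrowed and what is saved}}
\end{center}

The $2d+1$ families of boxes, of which at most $d$ miss any given point, are
Kolmogorov's \cite{Kol}, as is the correction that copies the residual from the
boxes. The single outer function and the constants $\lambda_{q}$ go back to
Lorentz \cite{Lor} and Sprecher \cite{Sp}. Approximating arbitrary inner
functions by staircases that separate the boxes is the density step of Hedberg
\cite{Hed} and Kahane \cite{Kah}; see also the expositions
\cite[Chapter 17]{LGM} and \cite{DS}. These are the arguments closest to ours.
Functions with dense translates go back to Birkhoff \cite{Bir}. Their use as
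activation functions, and the substitution in the proof of Theorem 3, follow
\cite{Mai} and \cite{Is}.

The table compares our proof with the shortest earlier route we know, which is
the argument of \cite{Is} preceded by the Hedberg-Kahane proof of KART. Five
stages of that route disappear. In their place we use only (\ref{move}) and
the familiar device of comparing an infimum with a fraction of itself.

\begin{table}[ht]
\caption{Stages in a complete proof of Theorem 3}
\begin{center}
\begin{tabular}{p{9.3cm} c c}
\textbf{Stage} & \textbf{Via KART} & \textbf{Here}\\
\hline
Staircases and one correction of the error & yes & yes\\
\hline
Choice of a countable dense set of target functions & yes & no\\
An open set of good inner functions for each such target & yes & no\\
Baire's theorem in the space of inner functions & yes & no\\
Passage from the countable set to all targets & yes & no\\
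Iteration, with a convergent series of outer functions & yes & no\\
\hline
Infimum over $g$ and $h$ & no & yes\\
Construction and substitution of $\sigma$ & yes & yes\\
\hline
\end{tabular}
\end{center}
\end{table}

\textbf{Comparison with related results.} Approximate superpositions have been
constructed directly before. In the work of K\r{u}rkov\'{a} \cite{Kur} and of
Song, Cheng, Toscano and Wang \cite{Song}, the number of outer terms grows as
the error decreases. Dzhenzher \cite{Dz} uses $m$ terms and piecewise linear
inner functions, but his error bound contains the summand
$\frac{d}{m-d}\Vert f\Vert$, which is not small for $m=2d+1$. Nakamura, Mines
and Kreinovich \cite{NMK} obtain guaranteed accuracy by making Kolmogorov's
construction itself effective. Cheng, Wang and Wang \cite{CWW} achieve uniform
approximation without KART using only $d+1$ hidden neurons, but their
activation function is discontinuous, so their result does not give Theorem 3.

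When comparing sizes, one should keep in mind that (\ref{main}) evaluates
$\sigma$ at $d(2d+1)$ points in the first hidden layer. The total $3d+1$ in
\cite{Is} counts $d$ of them; this convention is discussed in \cite{CWW}. It
has no bearing on the statement or proof of Theorem 3.

\bigskip

\begin{center}
{\large \textbf{Conclusion}}
\end{center}

Universality of the networks (\ref{main}) can be proved without representing
any function exactly. Once the inner functions are allowed to move, it follows
from one correction of a nearly best approximation. The number $2d+1$ enters
through a simple count: at any point at most $d$ terms are wrong, and each is
wrong by at most twice its share of the error.

\medskip

\noindent\textbf{Practical relevance.} Like the original proof, ours is an
existence argument and gives no useful bound on the thresholds. Its use is to
make the theorem accessible, with a complete proof, after a first course in
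analysis.

\end{document}
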